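# Kinks Can Be Exponentially Cheaper: Nonlinearities in Nonparametric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When networks are measured by their number of units, ReLU can be replaced by tanh or GELU at a constant overhead. We show that this fails when they are measured by the norm of their weights. We study dense feed-forward networks of unrestricted depth and width, with unpenalized biases, under weight decay or a fan-in or fan-out $\ell_p$ regularizer with $1\le p\le2$. We exhibit a function on $[0,1]^n$ whose uniform approximation costs $O(\log n)$ for every nonlinearity with a kink of finite order, such as ReLU, ELU or softsign. It costs more than $n$ if the nonlinearity is analytic with bounded derivative on a strip, as tanh, softplus, SiLU and GELU are. For a quasi-polynomially finer version of the function, a linear lower bound holds on average as well. This separates learning: near-minimizers of the regularized hinge loss learn the task from $\exp(O(\log^3 n))$ examples with ReLU, whereas with an analytic nonlinearity they need $\exp(\Omega(\sqrt n))$ examples to beat chance at margin $2^{-n}$.

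## 1 Introduction

Choosing the size of a neural network is a discrete problem, and it is tempting to hand it to a regularizer. Philipp & Carbonell (2017) do so by minimizing a penalized training error over networks of all widths. They call the result a *nonparametric neural network*, prove that a minimizer exists, and propose to optimize over depth as well. In this framework, the difficulty of a task is the smallest penalty at which it can be solved.

They also recommend positively homogeneous nonlinearities such as ReLU. Their reason is heuristic: the regularizer makes pre-activations small, and a differentiable nonlinearity is almost linear on small inputs. There are two grounds for doubting that this matters once the architecture is free. (A) Every ReLU network can be approximated by a tanh or GELU network whose width and depth are larger by constant factors (Zhang et al., 2024). (B) An almost linear unit is still useful. A nonlinear residue of size $\varepsilon$ can be magnified by $\log(1/\varepsilon)$ narrow layers, each of constant cost.

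In this paper, we prove that the nonlinearity matters, and that the gap can be exponential. The relevant property turns out to be analyticity rather than differentiability. ELU and softsign are continuously differentiable, yet they are exponentially cheaper on our example than softplus and tanh, which they resemble. To our knowledge, this is the first exponential separation between standard nonlinearities under a weight penalty that holds against all depths and widths at once.

The lower bounds follow from two structure theorems for analytic networks. Neither restricts the number of units. The first bounds the number of decision regions in terms of the penalty. The second shows that a cheap network is almost constant along large, nearly flat pieces of the input space.

In section 2, we define the setting and state the separation. In section 3, we give the structure theorems and the average-case bound. We turn to sample complexity in section 4, discuss related work in section 5 and conclude in section 6. All proofs are in the appendix.

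## 2 The cost of a function

A *network* maps a row vector $x_0=x\in\mathbb R^n$ to a scalar $f(x)=z_L$, where

$$z_l=x_{l-1}W_l+b_l\quad(1\le l\le L),\qquad x_l=\sigma(z_l)\quad(1\le l<L),$$

and $\sigma$ acts elementwise. The depth $L$ and the hidden widths are arbitrary. The *cost* of the network is $\Omega=\sum_l\omega(W_l)$, where $\omega$ is any one of

$$\sum_j\|W(\cdot,j)\|_p,\qquad \sum_i\|W(i,\cdot)\|_p,\qquad \|W\|_F^2\qquad(1\le p\le2).$$

These are the fan-in regularizer, the fan-out regularizer and weight decay. Biases are not penalized.

We compare two classes of nonlinearities.

- $\sigma$ *has a kink* if it is continuous and there is a point $\beta$ such that $\sigma$ is infinitely differentiable on $[\beta-\epsilon,\beta]$ and on $[\beta,\beta+\epsilon]$ for some $\epsilon>0$, and its one-sided derivatives of some order differ at $\beta$. Examples are ReLU, leaky ReLU, squared ReLU, ELU and softsign.
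- $\sigma$ is *analytic* if it is not affine and, for some $0<a\le1\le M$, it extends holomorphically to the strip $|\operatorname{Im}s|\le a$ with $|\sigma'|\le M$ there. Examples are tanh, the logistic sigmoid, softplus, SiLU, GELU and the sine.

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$ and may change from line to line.

Let $n\ge2$ and let $K\ge n$ be a power of two. Our target is the checkerboard

$$\chi(x)=\prod_{i=1}^n(-1)^{\lfloor Kx_i\rfloor},\qquad x\in[0,1]^n.$$

For uniform approximation, we use a continuous version $F$, given explicitly in section 7.2. It vanishes on the walls of the $K^n$ cells and equals $\chi$ outside a thin neighborhood of the walls, of volume at most $n^{-2}$. We now state the core theorem.

**Theorem 1.**

*(a) If $\sigma$ has a kink, some network of cost at most $C\log K$ satisfies $|f-F|\le1/3$ on $[0,1]^n$. For ReLU and every depth $L\ge4$, some network of depth $L$ and cost at most $2LK^{C/L}$ computes $F$ exactly.*

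*(b) If $\sigma$ is analytic and $K\ge n^C$, every network with $|f-F|\le1/3$ on $[0,1]^n$ has cost greater than $n$.*

In plain language, take $K$ to be a sufficiently large polynomial in $n$. A network with kinks then pays $O(\log n)$ in total, while an analytic network pays at least a constant per input coordinate. A polynomial gap is already present at a large fixed depth.

## 3 The structure of cheap analytic networks

Both structure theorems start from the same observation. A network of cost $R$ has only $O(R)$ singular values above any fixed threshold, counted over all layers, and it contracts every other direction. This is also true with ReLU. However, a kink keeps its shape under contraction, whereas an analytic function becomes very close to a polynomial of low degree.

### 3.1 Counting regions

**Theorem 2.** *Let $\sigma$ be analytic and let $f$ have cost at most $R$, where $R\ge2$. Then at most $(nR)^{C(n+R)}$ connected components of $\{x\in[0,1]^n:f(x)>1/3\}$ contain a point where $f\ge2/3$.*

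Up to a logarithm, the exponent is the *sum* of dimension and cost. By theorem 1(a), networks with kinks reach $2^{cnR}$ such components once $R\ge C\log n$. Their exponent is the *product*.

### 3.2 Level patches

A count of regions says nothing about average error, because regions can be joined by tubes of negligible volume. We need a statement about measure.

Let $\mathbb D^d(\rho)=\{y\in\mathbb C^d:\|y\|_\infty\le\rho\}$ and let $\mu_d$ be the uniform distribution on $[-1,1]^d$. A map is *real* if it takes real values at real points. A *patch* of dimension $d$ and scale $r$ is a real holomorphic map $\psi$ on $\mathbb D^d(4)$ that has the functions $y\mapsto c_i+ry_i$, $1\le i\le d$, among its coordinates. Thus, a patch is the graph of a holomorphic function over a coordinate cube. Its *diameter* is the Euclidean diameter of its image.

A family of patches *$\eta$-covers* a distribution $\nu$ if every Borel function $G$ with values in $[0,1]$ satisfies

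$$\int G\,d\nu\le\eta+\sup_\psi\int G\circ\psi\,d\mu_{\dim\psi}.$$

This holds, for example, if $\nu$ is within total variation distance $\eta$ of a mixture of the distributions carried by the patches.

**Theorem 3.** *Let $\sigma$ be analytic and let $f$ have cost at most $R$, where $R\ge2$ and $17M^2R<n$. For every $t\ge n$, the uniform distribution on $[0,1]^n$ is $(1/t)$-covered by patches of dimension at least $n-17M^2R$, scale at least $\exp(-C\log^3t)$ and diameter at most $1$, such that $f$ varies by at most $2^{-t}$ on the real points of each patch.*

The significant part is the scale. The network may have order $R$ layers and a Lipschitz constant exponential in $R$, so treating one layer at a time would give exponentially small patches. Instead, we use the contraction gained in the first $l$ layers to treat the next $l/\log_2(MR)$ layers together. This leaves only $O(\log^2t)$ rounds.

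A fine checkerboard averages to almost zero on every such patch, which yields the following.

**Theorem 4.** *Let $\sigma$ be analytic, $n\ge C$ and $K\ge\exp(C\log^3n)$. Every network of cost at most $cn$ satisfies*

$$\Pr\big[\chi(x)f(x)\ge2^{-n}\big]\le\tfrac12+\tfrac1n,$$

*where $x$ is uniform on $[0,1]^n$.*

### 3.3 Complements

Under weight decay, there is no separation in the opposite direction for tanh, the sigmoid, softplus, SiLU or GELU.

**Proposition 1.** *Let $\Omega$ be weight decay and let $\sigma$ be analytic with $\int|\sigma''|<\infty$. Every $\sigma$-network of cost $R$ is a uniform limit on $[0,1]^n$ of ReLU networks of cost at most $CR$.*

For the smooth versions of ReLU, theorem 4 is sharp up to a factor $O(\log K)$.

**Proposition 2.** *For softplus, SiLU and GELU, some network with $O(n\log K)$ units and cost $O(n\log K)$ satisfies $\Pr[\chi f\ge1]\ge1-n^{-2}$.*

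## 4 Learning

Let $x^{(1)},\dots,x^{(N)}$ be independent and uniform on $[0,1]^n$, with labels $y^{(i)}=\chi(x^{(i)})$. Consider the objective

$$\mathcal E=\frac1N\sum_{i=1}^N\big(1-y^{(i)}f(x^{(i)})\big)_++\lambda\Omega.$$

We call a network a *solution* if its objective is at most twice the infimum over all depths, widths and weights.

**Theorem 5.** *Fix an analytic $\sigma$. Let $n\ge C$ and let $K$ be the smallest power of two allowed in theorem 4. Each of the following holds with probability at least $1-e^{-cn}$ over the sample.*

*(a) With ReLU, $\lambda=1/(n^2\log K)$ and $N\ge\exp(C\log^3n)$, every solution satisfies $\Pr[\chi f\ge1/2]\ge1-1/n$.*

*(b) With $\sigma$ and $N\le\exp(c\sqrt n)$, every solution for every $\lambda>0$ satisfies $\Pr[\chi f\ge2^{-n}]\le1/2+1/n$.*

Part (b) holds because memorizing the sample costs only $O(\log^2N)$, which is less than the cost of any useful predictor. It applies to all $\lambda$ at once, so tuning on a validation set does not help. For GELU, proposition 2 shows that an accurate network with $O(n\log^3n)$ units exists. The regularizer does not select it.

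## 5 Further background

The smallest weight norm of a function has been studied mostly for ReLU, from one hidden layer (Savarese et al., 2019) to deep networks (Jacot, 2023; Ongie & Parhi, 2026). Spreading a large gain over many narrow layers appears in Timor et al. (2023) and Jacot (2023). Jacot (2025) relates a weighted norm of residual ReLU networks to circuit size, and Musat (2026) relates the norm of looped networks of constant precision to Kolmogorov complexity. Parkinson et al. (2024) separate two ReLU depths in sample complexity. We follow their strategy of comparing the cost of memorizing with the cost of generalizing.

The closest work on the role of smoothness that we know is by Vardi et al. (2022). They show that a spectral norm bound gives width-independent capacity for shallow networks with sufficiently smooth nonlinearities, but not with ReLU. Our results concern a fixed target and allow the analytic network any depth. Proposition 1 adapts the expansion of a nonlinearity into ReLUs used by Li et al. (2020).

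Counting components with auxiliary variables is the method of Ben-Or (1983). Bianchini & Scarselli (2014) bound the topology of sigmoidal networks by their number of units, which theorem 2 replaces by the cost. Theorem 3 is in the spirit of Yomdin's (1987) reparametrizations, but requires explicit control of the dependence on dimension. Lemma 3 below is a complex-analytic relative of the slow growth of derivatives of polynomials used by Kelley & Meka (2022). Our constructions use finite differences as in Leshno et al. (1993) and iterated tent maps as in Telgarsky (2016).

## 6 Conclusion

When a weight penalty chooses the architecture of a dense network, the nonlinearity can change the cost of a task from logarithmic to linear, and its sample complexity from quasi-polynomial to $\exp(\Omega(\sqrt n))$. This supports the preference of Philipp & Carbonell (2017) for ReLU. Theorems 1(b) and 2–4 also cover their CapNorm layer with frozen statistics, since it only shifts biases and shrinks fan-ins.

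Our results concern the objective and make no claim about gradient descent. They do not cover skip connections, weight sharing or normalization layers that amplify for free. We leave open whether theorem 4 holds with $K$ polynomial in $n$, as theorem 1 does.

## 7 Appendix

### 7.1 Preliminaries

Unmarked norms are Euclidean or spectral. "Holomorphic on a closed set" means holomorphic on a neighborhood of it.

Put $\alpha=2$ for weight decay and $\alpha=1$ otherwise. Then $\omega$ is homogeneous of degree $\alpha$, and the singular values of $W$ satisfy

$$\sum_ks_k(W)^\alpha\le\omega(W).\tag{1}$$

For $\alpha=1$, this holds because the nuclear norm is at most the sum of the Euclidean norms of the columns, or of the rows, and $p\le2$. Also, $\omega(W)\le1$ whenever $\sum_{i,j}|W(i,j)|\le1$.

**Lemma 1.** *Let $\sigma$ be analytic, $R\ge2$ and $\Omega\le R$.*

*(i) We can write $W_l=A_lB_l+E_l$, where $B_l$ has $k_l$ orthonormal rows, $\|A_l\|\le\|W_l\|\le R$ and $\|E_l\|\le1/(4M)$. Moreover, $B_L=1$, $E_L=0$ and $m:=\sum_lk_l\le17M^2R$.*

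*(ii) The product of $M\|W_l\|$ over any set of layers is at most $e^{M^2R}$.*

*(iii) If $L\ge4M^2R$, then $f$ is $2^{-L}$-Lipschitz.*

*Proof.* For $l<L$, split the singular value decomposition at $1/(4M)$. By (1), at most $16M^2R$ singular values exceed this threshold in total. Taking $A_L=W_L$ gives (i). Next, $\sum_l(M\|W_l\|)^\alpha\le M^2R$. Part (ii) follows from $s\le\exp(s^\alpha)$, and (iii) from the inequality of arithmetic and geometric means. ∎

We write $u_l=x_{l-1}A_l\in\mathbb R^{k_l}$, so that

$$z_l=u_lB_l+x_{l-1}E_l+b_l,\qquad f=u_L+b_L.\tag{2}$$

As the strip is convex, $\sigma$ is $M$-Lipschitz on complex vectors whose entries lie in it.

**Lemma 2.** *Let $\sigma$ be analytic or have a kink, and let $0<\varepsilon\le c$. Any network $g$ can be extended, at additional cost $O(\log(1/\varepsilon))$, to a network $f$ with $|f-g/\varepsilon|\le|g|/(10\varepsilon)$ wherever $|g|\le9\varepsilon$.*

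*Proof.* Choose $\beta$ such that $\sigma$ is smooth near $\beta$ and $\sigma'(\beta)\ne0$. Put

$$A(s)=2\,\frac{\sigma(\beta+s)-\sigma(\beta)}{\sigma'(\beta)}=2s\,(1+O(s)).$$

Let $s_0$ be a small constant and suppose $2^j|s|\le s_0$. By induction, $|A^i(s)|\le2^{i+1}|s|$ for $i\le j$, so the relative errors of the $j$ iterations sum to $O(s_0)$. Hence $|A^j(s)-2^js|\le2^j|s|/10$.

Take the largest $j$ with $9\cdot2^j\varepsilon\le s_0$ and set $f=A^j(g)/(2^j\varepsilon)$. This adds $j$ layers, each with a single weight bounded by a constant. ∎

### 7.2 Proof of theorem 1

Put $\gamma=1/(4n^3)$. Let $\Lambda$ be the piecewise linear function with $\Lambda(j)=(-1)^j$ at the integers. Define

$$\operatorname{st}(t)=\sum_{j=1}^{K-1}\frac{(t-j+\gamma)_+-(t-j-\gamma)_+}{2\gamma},\qquad \operatorname{wall}(t)=\Big(2-\frac{\operatorname{dist}(t,\mathbb Z)}\gamma\Big)_+,$$

$$v=\Lambda\Big(\sum_i\operatorname{st}(Kx_i)\Big),\qquad w=\sum_i\operatorname{wall}(Kx_i),\qquad F=(v-w)_+-(-v-w)_+.$$

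If some $Kx_i$ is within $\gamma$ of an integer, then $w\ge1$ and $F=0$. Otherwise $v=\chi$. Hence $0\le\chi F\le1$ everywhere. If all $Kx_i$ are at least $2\gamma$ from the integers, then $F=\chi$. This has probability at least $1-4\gamma n=1-n^{-2}$.

*Part (a), ReLU.* The formulas define a network with three hidden layers. The first computes the pieces of $\operatorname{st}$ and $\operatorname{wall}$. The second computes $w$ and the pieces of $\Lambda$. The third has two units. All widths, weights and pre-activations are bounded by $K^C$.

Insert $L-4$ layers with the $2\times2$ identity matrix before the output. Then $\prod_l\omega(W_l)\le2^LK^C$. Multiplying $W_l$ by $\rho_l>0$ and $b_l$ by $\rho_1\cdots\rho_l$ preserves the output if $\prod_l\rho_l=1$. Choose these factors so that all layers have equal cost. The total is then at most $2LK^{C/L}$.

*Part (a), general kinks.* Let $q\ge1$ be the least order at which the one-sided derivatives differ. Then

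$$\sigma(\beta+s)=P(s)+\kappa s_+^q+O(|s|^{q+1}),$$

where $\kappa\ne0$ and $P$ is a polynomial of degree at most $q$. Let $\Delta_h$ be the forward difference with step $h$. The function $H=\Delta_h^q(s_+^q)/(q!h^q)$ increases from $0$ to $1$ on $[-qh,0]$ and is constant on either side. Hence, for $h\le1\le S$ and $|s|\le S$,

$$h\sum_{j=1}^{\lceil S/h\rceil}H(s-jh)=s_++O(h).$$

In the definition of $H$, replace $s_+^q$ by $\sigma(\beta+\eta s)/(\kappa\eta^q)$. The polynomial $P$ contributes only a constant, and the remainder contributes $O(\eta S^{q+2}/h^q)$ to the left-hand side. Thus, for every $\eta\le c(h/S)^{q+2}$, one ReLU is approximated on $[-S,S]$ to within $O(h)$ by a constant plus $O(S/h)$ units. These have incoming weight $\eta$ and outgoing weights $O((\eta h)^{-q})$.

Apply this to the network with three hidden layers, using $\eta_l$ in layer $l$. With $S$ and $1/h$ equal to suitable powers of $K$, the output $\tilde F$ is within $1/10$ of $F$. The new widths do not depend on the $\eta_l$. We can therefore choose $\eta_1,\eta_2,\eta_3,\varepsilon\ge K^{-C}$ in turn, so small that the absolute entries of each of the four matrices computing $\varepsilon\tilde F$ sum to at most $1$. Lemma 2 then gives cost $O(\log K)$ and error at most $0.1+0.11<1/3$.

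*Part (b).* Such a network has $f\le1/3$ on all walls and $f\ge2/3$ at the centers of $K^n/2$ cells. If its cost were at most $n$, theorem 2 would give $K^n/2\le n^{Cn}$. This is false when $K$ exceeds a sufficiently large power of $n$. ∎

### 7.3 Proof of theorem 2

We use the following consequence of Milnor (1964, theorem 3). A subset of $\mathbb R^q$ defined by non-strict polynomial inequalities whose degrees sum to $\Delta$ has at most $(2+\Delta)^q$ connected components.

Treat the $u_l$ in (2) as free variables, and put $q=n+m$. For $(x,u)\in\mathbb R^q$, define

$$X_0=x,\quad Z_l=u_lB_l+X_{l-1}E_l+b_l,\quad X_l=\sigma(Z_l),\quad \Phi_l=X_{l-1}A_l.$$

Note that $\Phi_l$ depends only on $x,u_1,\dots,u_{l-1}$. The actual computations of the network form the set $\Gamma=\{(x,u):x\in[0,1]^n,\ u=\Phi(x,u)\}$.

*Claim 1: On the complex ball of radius $a/2$ around any real point, $\Phi$ is holomorphic, and each coordinate stays within $MR$ of its value at the center.*

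By induction, $Z_l$ differs from its real value at the center by at most $a/2+a/4\le a$. So its entries lie in the strip, and $X_l$ moves by at most $Ma$. The claim follows from $\|A_l\|\le R$.

Cover $\mathbb R^q$ by a grid of closed cubes of side $h=a/(4\sqrt q)$.

*Claim 2: $\Gamma$ meets at most $(2MR/h+2)^q$ cubes.*

Choose the grid intervals of $x,u_1,\dots,u_L$ in this order. Each coordinate of $x$ lies in $[0,1]$. Given the earlier choices, claim 1 confines each coordinate of $u_l=\Phi_l$ to an interval of length $2MR$.

*Claim 3: If $(x,u)$ is real and $\|u-\Phi(x,u)\|\le2\tau$, then $|u_L+b_L-f(x)|\le2\tau\sqrt m\,e^{M^2R}$.*

We have $Z_l=X_{l-1}W_l+b_l+(u_l-\Phi_l)B_l$. This is the original network with perturbations whose norms sum to at most $2\tau\sqrt m$. Lemma 1(ii) bounds their effect on the output.

Now fix a cube $Q$ and let $P$ be the Taylor polynomial of $\Phi$ of degree $D$ at its center. By claim 1 and Cauchy's estimates, $\|\Phi-P\|\le\tau:=\sqrt m\,MR\,2^{-D}$ on $Q$. Take $D=\lceil CR\rceil$ so that the bound in claim 3 is less than $1/3$. Define

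$$S_Q=\{(x,u)\in Q:\ x\in[0,1]^n,\ \|u-P(x,u)\|^2\le\tau^2,\ u_L+b_L\ge2/3\}.$$

This set contains every point of $\Gamma\cap Q$ with $f(x)\ge2/3$. By claim 3, all its points have $f(x)>1/3$. So each component of $S_Q$ projects into a single component of $\{f>1/3\}$, and every component that we wish to count arises in this way.

The degrees defining $S_Q$ sum to $O(q+D)$. Multiply Milnor's bound by the number of cubes in claim 2. Since $q\le C(n+R)$, the theorem follows. ∎

### 7.4 Proof of theorem 3

We proceed through two lemmas. Their constants are absolute.

**Lemma 3.** *Let $\mathcal P$ be a finite family of holomorphic functions on $\mathbb D^d(3)$ that contains the constant $1$. Suppose $U:=\log\max_{P\in\mathcal P}|P|\le H$. For $0<\delta\le1/16$,*

$$\int\Big(\max_{\|\zeta\|_\infty\le\delta}U(y+\zeta)-U(y)\Big)d\mu_d(y)\le CdH\sqrt\delta,$$

*where $\zeta$ ranges over complex vectors.*

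*Proof.* First, let $V$ be continuous and subharmonic on the disc of radius $3$, with $0\le V\le H$. Put $\rho=\sqrt\delta$, and let $\bar V(s)$ be the mean of $V$ on the circle of radius $\rho$ around $s$. For $s\in[-1,1]$ and $|\zeta|\le\delta$, the Poisson formula gives

$$V(s+\zeta)\le\frac{\rho+\delta}{\rho-\delta}\,\bar V(s)\le\bar V(s)+3\rho H.\tag{3}$$

Fix a smooth $w\ge0$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. For real $|\xi|,|\eta|\le1/2$, put

$$J(\xi,\eta)=\int w(s)V(s+\xi+i\eta)\,ds.$$

Moving derivatives onto $w$ shows that $J$, $\partial_\xi J$ and $\partial_\xi^2J$ are bounded by $CH$. Since $J$ is subharmonic, $\partial_\eta^2J\ge-CH$ in the sense of distributions. So $J+CH\eta^2$ is convex in $\eta$ and bounded by $O(H)$. It follows that $J$ is $O(H)$-Lipschitz for $|\xi|,|\eta|\le1/4$.

Averaging $J$ over the circle of radius $\rho$ gives $\int w(\bar V-V)\le CH\rho$. As $\bar V\ge V$, combining this with (3) yields

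$$\int_{-1}^1\Big(\max_{|\zeta|\le\delta}V(s+\zeta)-V(s)\Big)ds\le CH\sqrt\delta.\tag{4}$$

Now let $U_j(y)$ be the maximum of $U(y+\zeta)$ over those $\|\zeta\|_\infty\le\delta$ that are supported on the first $j$ coordinates. As a function of $y_j$, $U_{j-1}$ is continuous and is a supremum of subharmonic functions, hence subharmonic. By (4), $\int(U_j-U_{j-1})\,d\mu_d\le CH\sqrt\delta$. Sum over $j$. ∎

The next lemma is the core of the proof. It is an approximate constant rank theorem with a polynomial radius, although the map may be exponentially large and arbitrarily degenerate.

**Lemma 4.** *Let $t$ be a sufficiently large integer and $0\le k<d\le t$. Let $\Psi:\mathbb D^d(4)\to\mathbb C^k$ be real and holomorphic with $\|\Psi\|_\infty\le2^t$. Then $\mu_d$ is $(1/t)$-covered by patches $\varphi$ with values in $\mathbb D^d(3)$, dimension at least $d-k$ and scale $t^{-20}$, such that each coordinate of $\Psi\circ\varphi$ has an image of diameter at most $1$.*

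*Proof.* Put $\delta=t^{-10}$, $s=t^{-14}$ and $r=t^{-20}$. Let $\mathcal P$ consist of the $d\times d$ minors of the Jacobian of $y\mapsto(y,\Psi(y))$. It contains $1$. By Cauchy's estimates, its members are bounded by $(t2^t)^t$ on $\mathbb D^d(3)$, so lemma 3 applies with $H=2t^2$.

*Step 1: a dominant minor.* Call $y^*\in[-1,1]^d$ *good* if $U\le U(y^*)+\log2$ on $y^*+\mathbb D^d(\delta)$. By lemma 3 and Markov's inequality, the other points have measure $O(t^{-2})$. Partition $[-1,1]^d$ into cubes of side $2s$ and discard those with no good point.

Fix a remaining cube $Q$ and a good point $y^*\in Q$. Let $P^*\in\mathcal P$ have the largest modulus at $y^*$. On $\mathcal N=y^*+\mathbb D^d(4s)$, the Schwarz lemma on complex lines gives

$$|P(y)-P(y^*)|\le12(s/\delta)\,|P^*(y^*)|\qquad(P\in\mathcal P).$$

Therefore, for all $y,y'\in\mathcal N$ and $P\in\mathcal P$,

$$|P(y)|\le2|P^*(y)|,\qquad P^*(y)/P^*(y')=1+O(t^{-4}).\tag{5}$$

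*Step 2: the patches.* The rows of $P^*$ correspond to coordinates $y_i$, $i\in I$, and $\Psi_j$, $j\in J$. Here $e:=|I|=d-|J|\ge d-k$. Write $y=(v,w)$ with $v=y_I$. Then $P^*=\pm\det(\partial\Psi_J/\partial w)$.

For $i\in I$, let $Y_i$ be the vector field on $\mathcal N$ along which $y_i$ has derivative $1$, while $\Psi_J$ and the other coordinates of $v$ have derivative $0$. It is real and holomorphic. By Cramer's rule and (5), every coordinate of $(y,\Psi(y))$ has a derivative of modulus at most $2$ along $Y_i$.

Cut $Q$ into slabs $(v_0+[-r,r]^e)\times Q'$, where $Q'$ is the projection of $Q$ to the $w$-coordinates. Fix a slab. For $w\in Q'$ and $\xi\in\mathbb D^e(4)$, let $\varphi_w(\xi)$ be the point reached from $(v_0,w)$ by following the field $r\sum_i\xi_iY_i$ for unit time.

Each coordinate of $(y,\Psi(y))$ moves by at most $8dr<s$, so the trajectory stays inside $\mathcal N$. Its endpoint is real and holomorphic in $\xi$, and has $v$-coordinates $v_0+r\xi$. Hence $\varphi_w$ is a patch with the required properties.

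*Step 3: the patches fill the slab.* Consider $T(\xi,w)=\varphi_w(\xi)$ on $[-1,1]^e\times Q'$. This map is injective, because $\xi$ can be read from the $v$-coordinates and flows are injective. Differentiating $\Psi_J(T(\xi,w))=\Psi_J(v_0,w)$ in $w$ gives

$$|\det DT|=r^e\left|\frac{P^*(v_0,w)}{P^*(T(\xi,w))}\right|=r^e\big(1+O(t^{-4})\big).$$

So, for uniform $(\xi,w)$, the density of $T(\xi,w)$ is at most $1+O(t^{-4})$ divided by the volume of the slab. Its support lies in the slab enlarged by $8dr$ in the $w$-directions. This enlargement multiplies the volume by at most $(1+8dr/s)^d=1+O(t^{-4})$.

Thus, the law of $T$ and the uniform law on the slab are both within total variation distance $O(t^{-4})$ of the uniform law on the enlarged slab. Including the discarded cubes, the total error is $O(t^{-2})\le1/t$. ∎

*Proof of theorem 3.* Put $z_0=x$. We say that a patch $\psi$ has *level $l$* if, for all $0\le j\le l$, the map $z_j\circ\psi$ is holomorphic on the domain of $\psi$ and its image has diameter at most $a2^{-j}$.

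A partition of $[0,1]^n$ into cubes of side $1/\lceil4\sqrt n/a\rceil$ gives affine patches of level $0$ that $0$-cover the uniform distribution. If $L\ge4M^2t$, they already prove the theorem, by lemma 1(iii) and $R\le t$. So assume $L<4M^2t$, and put $\tau=a2^{-L-t}$.

Let $\psi$ have level $l<L$ and dimension at least $n-\sum_{j\le l}k_j$. Define

$$l'=\min\big(L,\ l+1+\lfloor l/\log_2(MR)\rfloor\big).$$

*Claim 1: For $l<j\le l'$, the maps $z_j\circ\psi$ and $u_j\circ\psi$ are holomorphic, with images of diameter at most $MR$.*

By induction on $l\le j<l'$, the image of $z_j\circ\psi$ has diameter at most $a2^{-l}(MR)^{j-l}\le a$. It contains a real point, so its entries lie in the strip. The next layer is therefore holomorphic, and it multiplies diameters by at most $MR$.

Now apply lemma 4 with parameter $t'=\lceil Ct^2\rceil$ to

$$\Psi=\frac{\sqrt m}{\tau}\Big(u_j\circ\psi-u_j(\psi(0))\Big)_{l<j\le l'}.$$

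Claim 1 gives $\|\Psi\|_\infty\le2^{t'}$, and $m<n$ gives $k<d$. For each resulting $\varphi$, the composition $\psi\circ\varphi$ is a patch of dimension at least $n-\sum_{j\le l'}k_j$. Its scale is the product of the two scales.

*Claim 2: $\psi\circ\varphi$ has level $l'$.*

The bounds for $j\le l$ are inherited. For $l<j\le l'$, the image of $u_j$ now has diameter at most $\tau$. By (2) and induction, the image of $z_j$ has diameter at most $\tau+\frac14a2^{-(j-1)}\le a2^{-j}$.

Repeat this step on all patches. The first round reaches level $1$. Every later round either reaches $L$ or multiplies the level by at least $1+1/\log_2(MR)$. So there are $O(\log^2t)$ rounds.

Each round adds $1/t'$ to the covering error and multiplies the scale by $t'^{-20}$. The final error is at most $1/t$, and the final scale is at least $\exp(-C\log^3t)$. After the last round, $f=u_L+b_L$ varies by at most $\tau\le2^{-t}$ on each patch. ∎

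### 7.5 Proof of theorem 4

Let $\tilde s(t)$ be the mean of $(-1)^{\lfloor\cdot\rfloor}$ over $[t-\gamma,t+\gamma]$, and put $\tilde\chi(x)=\prod_i\tilde s(Kx_i)$ on $\mathbb R^n$. The function $\tilde s$ is bounded by $1$ and is $(1/\gamma)$-Lipschitz. Also, $\Pr[\tilde\chi\ne\chi]\le n^{-2}$.

**Lemma 5.** *Let $\psi$ be a patch in $\mathbb C^n$ of dimension $d\ge3n/4$, scale $r$ and diameter at most $1$. If $K\ge(n/r)^{30}$, then*

$$\Big|\int\tilde\chi\circ\psi\,d\mu_d\Big|\le2^{-n/4}+n^{-2}.$$

*Proof.* Partition $[-1,1]^d$ into cubes of side $2\rho$, where $\rho=1/\lceil K^{2/3}\rceil$. Fix one cube and replace $\psi$ by its linearization at the center. By Cauchy's estimates on complex lines, each coordinate changes by at most $\rho^2$. So $\tilde\chi\circ\psi$ changes by at most $nK\rho^2/\gamma\le4n^4K^{-1/3}$.

Use the variables $v_i=K(c_i+ry_i)$. They are uniform on a cube of side $S\ge rK^{1/3}$. The integrand becomes $\Pi(v)\Theta(v)$, where $\Pi(v)=\prod_{i\le d}\tilde s(v_i)$ and $|\Theta|\le1$. The factor $\Theta$ depends on at most $n/4$ linear forms in $v$. It is therefore invariant under translation by a subspace $V$ of dimension at least $n/2$.

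Choose a largest maximal minor of a basis matrix of $V$. By Cramer's rule, $V$ is a graph over the corresponding set $I$ of coordinates, with coefficients of modulus at most $1$. Let $h\in V$ be random with $h_I$ uniform on $[0,2]^I$. Then $\|h\|_\infty\le2n$.

Put $\bar\Pi(v)=\mathbb E_h\Pi(v+h)$. Translation by $h$ changes the law of $v$ by at most $2n^2/S$ in total variation. Further, $v\bmod2$ is within $2n/S$ of the uniform law on the torus $(\mathbb R/2\mathbb Z)^d$. Hence

$$|\mathbb E\,\Pi\Theta|\le\mathbb E|\bar\Pi(v)|+4n^2/S\le\|\bar\Pi\|_{L^2(\text{torus})}+6n^2/S.$$

Let $\kappa(b)=\frac12\int_0^2\tilde s(t)\tilde s(t+b)\,dt$. For the unsmoothed square wave, this integral is $\Lambda(b)$, so $\kappa$ is an average of translates of $\Lambda$. Thus $|\kappa|\le1$, and the mean of $|\kappa|$ over a period is at most $1/2$. With $h'$ an independent copy of $h$,

$$\|\bar\Pi\|_{L^2}^2=\mathbb E\prod_{i\le d}\kappa(h_i-h_i')\le\prod_{i\in I}\mathbb E|\kappa(h_i-h_i')|\le2^{-n/2}.$$

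The two error terms sum to at most $4n^{-6}+6n^{-8}\le n^{-2}$. ∎

To prove the theorem, apply theorem 3 with $R=n/(68M^2)$ and $t=n^2$. The assumption on $K$ makes lemma 5 applicable to every patch. Let $\bar f$ be $2^nf$ clipped to $[-1,1]$, and put $G=(1+\tilde\chi\bar f)/2$.

On each patch, $\bar f$ varies by at most $2^{n-n^2}$, so the mean of $G$ is at most $1/2+O(n^{-2})$. By the covering property, the same holds for its mean on $[0,1]^n$. Finally, $G\ge0$ everywhere, and $G=1$ wherever $\chi f\ge2^{-n}$ and $\tilde\chi=\chi$. Hence $\Pr[\chi f\ge2^{-n}]\le1/2+O(n^{-2})$. ∎

### 7.6 Proof of theorem 5

**Part (a).** By Hoeffding's inequality, the training loss of $F$ is at most $2n^{-2}$ with probability at least $1-e^{-n}$. By theorem 1(a), $\inf\mathcal E\le Cn^{-2}$. Every solution thus has training loss at most $Cn^{-2}$ and cost at most $R:=C\log K$.

We bound the Rademacher complexity by the argument of Neyshabur et al. (2015), adapted to free biases. First, consider ReLU networks with $\|W_l\|_F\le1$ for all $l$. Put $h_l(x)=x_l(x)-x_l(0)$, so that $\|h_l\|\le\sqrt n$ on the cube. For independent random signs $\epsilon_i$, let

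$$\rho_l=\mathbb E\sup\Big\|\sum_i\epsilon_ih_l(x^{(i)})\Big\|,$$

where the supremum is over these networks. Then $\rho_0\le\sqrt{nN}$.

Coordinate $j$ of $h_{l+1}$ has the form $c_j[(h_l\cdot w_j+\beta_j)_+-(\beta_j)_+]$, with $\|w_j\|=1$ and $\sum_jc_j^2\le1$. Clipping $\beta_j$ to $[-\sqrt n,\sqrt n]$ does not change it. The contraction inequality states that applying a 1-Lipschitz function that vanishes at zero at most doubles the expected supremum of the absolute value of a Rademacher sum (Ledoux & Talagrand, 1991, theorem 4.12). It gives

$$\rho_{l+1}\le2\rho_l+3\sqrt{nN},\qquad\text{so}\qquad\rho_l\le5^l\sqrt{nN}.$$

A ReLU network of depth $L$ and cost at most $R$ is such a network multiplied by $\prod_l\|W_l\|_F$. As in lemma 1(ii), this factor is at most $10^{-L}e^{100R}$. Put $B=e^{100R}\sqrt n$. Summing over $L$, we obtain for all networks of cost at most $R$

$$|f-f(0)|\le B,\qquad\mathbb E\sup_f\Big|\sum_i\epsilon_i\big(f(x^{(i)})-f(0)\big)\Big|\le B\sqrt N.$$

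Truncate the hinge loss at $1$. The truncated loss is 1-Lipschitz, and it does not change if we shift $f$ so as to clip $f(0)$ to $[-B-1,B+1]$. By contraction, symmetrization and the bounded differences inequality (Bartlett & Mendelson, 2002), its expectation exceeds its training value by $O(B/\sqrt N)$, uniformly and with probability at least $1-e^{-n}$.

Since $B\le K^C$, this gap is at most $n^{-2}$ for $N\ge\exp(C\log^3n)$. Markov's inequality then gives $\Pr[\chi f<1/2]\le Cn^{-2}\le1/n$.

**Part (b).** We construct a network with zero training loss and cost $O(\log^2N)$. By adding sample points, it suffices to do so for $N=\lfloor\exp(c_0\sqrt n)\rfloor$, where $c_0$ is a small constant.

*Step 1: nearly orthogonal inputs.* Write $\bar x=x-(\frac12,\dots,\frac12)$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-cn}$,

$$\|\bar x^{(i)}\|^2\ge n/24,\qquad|\bar x^{(i)}\cdot\bar x^{(j)}|\le n/48\qquad\text{for all }i\ne j.$$

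The affine functions $\ell_i(x)=\bar x\cdot\bar x^{(i)}/\|\bar x^{(i)}\|^2$ then satisfy $\ell_i(x^{(i)})=1$ and $|\ell_i(x^{(j)})|\le1/2$ for $j\ne i$. The weight vector of each has $\ell_1$ norm at most $12$.

*Step 2: a high derivative.* Put $k=\lceil\log_2(8N)\rceil$ and $D=\|\sigma^{(k)}\|_\infty$, with norms taken on $\mathbb R$. Cauchy's estimates give $\|\sigma^{(j)}\|_\infty\le M(j/a)^j$ for $j\ge1$. The inequality of Kolmogorov (1939) states that a bounded smooth $g$ with bounded $j$-th derivative satisfies

$$\|g'\|_\infty\le2\|g\|_\infty^{1-1/j}\|g^{(j)}\|_\infty^{1/j}.$$

Taking $g=\sigma'$ and $j=k-1$ gives $D\ge c^k$, because $\sigma$ is not affine. Taking $g=\sigma^{(k)}$ and $j=k$ then gives $\|\sigma^{(k+1)}\|_\infty\le Ck^2D$.

Choose $\beta$ with $|\sigma^{(k)}(\beta)|\ge D/2$, and put $\eta=N^{-2}$. On $[\beta-k\eta,\beta+k\eta]$, the function $\sigma^{(k)}$ has a constant sign $\varsigma$ and modulus in $[D/4,D]$.

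*Step 3: memorization.* By the mean value theorem for finite differences,

$$\Delta(s):=\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(\beta+js)=s^k\sigma^{(k)}(\beta+\xi)$$

for some $|\xi|\le k|s|$. Define

$$g(x)=\frac{\varsigma}{N2^k}\sum_{i=1}^Ny^{(i)}\Delta\big(\eta\ell_i(x)\big),\qquad\varepsilon=\frac{\eta^kD}{8N2^k}.$$

This is a network with one hidden layer. In each of its two matrices, the absolute entries sum to at most $1$. At $x^{(i)}$, term $i$ contributes between $2\varepsilon$ and $8\varepsilon$ to $y^{(i)}g$. The other terms contribute at most $8\varepsilon N2^{-k}\le\varepsilon$ in absolute value. Hence $y^{(i)}g(x^{(i)})\in[\varepsilon,9\varepsilon]$.

The bounds on $D$ give $\exp(-C\log^2N)\le\varepsilon\le c$. Apply lemma 2 and double the output. The resulting network has zero hinge loss and cost at most $C\log^2N$.

For every $\lambda>0$, a solution therefore has $\Omega\le\mathcal E/\lambda\le2C\log^2N\le2Cc_0^2n$. For small $c_0$, theorem 4 applies. ∎

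### 7.7 Proofs of propositions 1 and 2

*Proposition 1.* Take a compact interval whose interior contains all pre-activations for $x\in[0,1]^n$. On it, any piecewise linear interpolant of $\sigma$ equals a constant plus $\sum_i\nu_i(s-t_i)_+$, where

$$\sum_i|\nu_i|\le V:=M+\int|\sigma''|.$$

Replace each hidden unit with pre-activation $z$ by the units $\big(\sqrt{|\nu_i|}\,(z-t_i)\big)_+$, and combine them with coefficients $\operatorname{sign}(\nu_i)\sqrt{|\nu_i|}$. This multiplies each $\|W_l\|_F^2$ by at most $V^2$. The outputs converge uniformly as the interpolation is refined. ∎

*Proposition 2.* We first build a ReLU network. Apply the tent map $s\mapsto1-|2s-1|$ to $x_i/2+3/(4K)$ a total of $\log_2(2K)$ times, and subtract the result from $1/2$. This gives

$$(-1)^{\lfloor Kx_i\rfloor}\operatorname{dist}(Kx_i,\mathbb Z).$$

Next, double and clip to $[-1,1]$ a total of $\lceil\log_2(1/\gamma)\rceil$ times. This yields the sign whenever the distance is at least $\gamma$. Multiply the signs along a binary tree, using $uv=1-|u-v|$ for $u,v\in\{\pm1\}$.

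The output equals $\chi$ with probability at least $1-n^{-2}$. The network has depth $L=O(\log K)$ and width $O(n)$, and each unit has a bounded number of bounded incoming weights.

Multiply the input and all biases by $A=2^j$, which multiplies the output by $A$. Then replace ReLU by $\sigma$. Since $|\sigma(s)-s_+|\le1$, the output changes by at most $C^L$. This is at most $A/4$ for a suitable $j=O(\log K)$.

It remains to produce $Ax$. Since $\sigma(s)-s\to0$ as $s\to\infty$, we obtain it to any accuracy from $j$ layers of the coordinatewise map $s\mapsto2(\sigma(s+b)-b)$, with $b$ large. Finally, multiply the output by $2/A$. There are $O(\log K)$ layers, each with $O(n)$ units and cost $O(n)$. ∎
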